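# MULTI-ARMED BANDIT PROBLEMS WITH MULTIPLE PLAYS AND UNBOUNDED SWITCHING COST

Claude

*Autonomous unpublished manuscript*

We study bandit problems in which $m$ of $p$ arms are played at each stage and a switch at stage $t$ is charged in proportion to a known nondecreasing function $c(t)$. Rewards are i.i.d. with finite variance or finite-state Markovian, under regularity conditions of Lai–Robbins type, and rules may randomize. Sublinear regret is attainable if and only if $\sum 1/c(t)=\infty$. When the usual upper confidence bounds exist, asymptotic efficiency is attainable if and only if $c(t)=o(\log t)$. For a class of larger costs we find the exact optimal regret, in the sense of upper limits, among rules whose sampling regret is always $O(n^\alpha)$ for some $\alpha<1$. For $c(t)=t^\beta$, $0<\beta<1$, it is $\kappa n^\beta/(\beta\log n\cdot\log\log n\cdots)$, where $\kappa$ is the length of a shortest tour of the arms. If each switch has a fixed cost $C$, no arm is worse than the $m$-th best, and the confidence bounds exist, it is $C(p-m)\log^*n+O(1)$.

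KEY WORDS: Multi-armed bandit, switching cost, regret, random timetable, iterated logarithm.

## 1. INTRODUCTION

Lai and Robbins [1] determined the least possible logarithmic growth of the regret in a bandit problem, and Anantharam *et al.* [2] did so for multiple plays. Agrawal, Hegde and Teneketzis [3,4] showed that a fixed switching cost leaves the answer unchanged. Two restrictions are recorded at the end of [4]. Costs that depend on the time and on the arms exchanged must remain bounded, and uniqueness of the $m$ best arms is described as essential. In this paper we find how far the first restriction can be relaxed and what happens beyond that point. Under the assumptions of Section 2 we also remove the second.

The main result concerns costs that grow faster than $\log t$. The Kullback–Leibler numbers then drop out of the leading term. They are replaced by the length $\kappa$ of a shortest walk that starts and ends at optimal sets of arms and plays every arm. Among randomized rules whose sampling regret is always $O(n^\alpha)$ for some $\alpha<1$, the optimal regret, in the sense of upper limits, is

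$$\frac{\kappa\,(\log n)^a}{a\log a\cdot\log\log n}\quad\text{for } c(t)=(\log t)^a,\ a>1,\tag{1.1}$$

$$\frac{\kappa\, n^\beta}{\beta\,\log n\cdot\log\log n\cdot\log\log\log n\cdots}\quad\text{for } c(t)=t^\beta,\ 0<\beta<1.\tag{1.2}$$

The product in (1.2) runs over all iterated logarithms that exceed 1. The lower bound in (1.1) assumes that the $m$ best arms are unique, while that in (1.2) does not. Both rates are of smaller order than the price of a single switch at stage $n$.

The closest earlier work known to us is the following. Jin *et al.* [5] showed that, for single plays and an unknown horizon, asymptotic efficiency is impossible with $O(\log\log n)$ batches and possible with slightly more. Our $o(\log t)$ threshold is the counterpart of their result for growing costs, and it rests on a similar spacing of blocks. Rouyer *et al.* [6] let the cost vary from block to block. For polynomially growing costs they obtain polynomial upper bounds, without matching lower bounds. Their indexing of the costs differs from ours. Simchi-Levi and Xu [7] relate shortest Hamiltonian paths to the minimax regret under a switching budget with a known horizon. None of these works gives (1.1), (1.2), the series criterion or the $\log^*$ law.

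We borrow the change of measure of [1], the comparison of leaders with confidence bounds of [2,4], and the sparse forced sampling of [8]. We also use the median of means [9] and the random shift of a grid, which is familiar from search theory [10].

Section 2 formulates the problem. Section 3 proves the lower bounds, and Section 4 constructs rules that meet them.

## 2. PROBLEM FORMULATION

There are $p$ independent arms, and $1\le m<p$. The successive plays of arm $j$ yield $X_{j1},X_{j2},\dots$, with a law determined by an unknown $\theta_j\in\Theta$.

**CASE A** (I.I.D. rewards). Under $\lambda\in\Theta$ the rewards are i.i.d. with mean $\mu(\lambda)$ and finite variance. The Kullback–Leibler number is $I(\lambda,\lambda')$.

**CASE B** (Markovian rewards). The rewards form an irreducible aperiodic chain on a finite subset of $\mathbb R$. Initial probabilities are positive, and the set of possible transitions does not depend on $\lambda$. Here $\mu(\lambda)$ is the stationary mean and $I(\lambda,\lambda')$ is the Kullback–Leibler rate.

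Fix $\theta=(\theta_1,\dots,\theta_p)$ and write $\mu_j=\mu(\theta_j)$. Let $\mu^*=\mu(\theta^*)$ be the $m$-th largest mean, $\theta^*$ being the parameter of an arm that has it. Arm $j$ is *inferior* if $\mu_j<\mu^*$. For a set $B$ of $m$ arms put
$$\Delta(B)=\max_{|B'|=m}\sum_{j\in B'}\mu_j-\sum_{j\in B}\mu_j .$$
The *optimal* sets form the family $\mathcal O(\theta)=\{B:\Delta(B)=0\}$. Every other set has $\Delta(B)\ge\Delta_0$, where $\Delta_0$ is the smallest positive difference between two of the $\mu_j$ (or 1 if there is none).

A rule $\phi$ chooses an $m$-set $\phi_t$ at stage $t$, using past observations and independent randomization. Let $T_n(j)$ be the number of plays of arm $j$ up to stage $n$.

A change from $B$ to $B'$ at stage $t$ costs $c(t)\,d(B,B')$. The function $c:[1,\infty)\to(0,\infty)$ is nondecreasing. The function $d$ is symmetric, zero for $B=B'$ and positive otherwise. Both are known. The model of [4] has $c\equiv C$ and $d=d_0$, where $d_0(B,B')=|B'\setminus B|$. Define the sampling, switching and total regrets by
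$$R'_n(\theta)=E_\theta\sum_{t=1}^n\Delta(\phi_t),\qquad SW_n(\theta)=E_\theta\sum_{t=2}^nc(t)\,d(\phi_{t-1},\phi_t),\qquad R_n=R'_n+SW_n .$$
By [4, (2.11)], using the rewards actually collected changes $R'_n$ by at most a constant. We also write $D_n=\sum_{t=2}^n d(\phi_{t-1},\phi_t)$.

A rule is *uniformly good* if $R_n(\theta)=o(n^\alpha)$ for all $\theta$ and all $\alpha>0$. We call it *weakly good* if for each $\theta$ there is an $\alpha<1$ with $R'_n(\theta)=O(n^\alpha)$.

The following assumptions hold throughout.

**A1** If $\mu(\lambda')>\mu(\lambda)$, then $0<I(\lambda,\lambda')<\infty$.

**A2** If $\mu(\lambda')>\mu(\lambda)$, then $I(\lambda,\lambda'')\to I(\lambda,\lambda')$ as $\mu(\lambda'')\to\mu(\lambda')$.

**A3** The set $\mu(\Theta)$ is an open interval.

Our additions to the hypotheses of [4] are the finite variance and A3, which strengthens the denseness condition used there. The next two conditions are assumed only where stated.

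**A4** The configuration $\theta$ has exactly one optimal set.

**A5** There are statistics $g_{ns}$ of the first $s\le n$ rewards of an arm, nondecreasing in $n$, such that for every $\lambda$
$$P_\lambda\{g_{ns}\ge\mu(\lambda)\text{ for all }s\le n\}=1-o(1/n),\tag{2.1}$$
$$\limsup_{n\to\infty} \frac{E_\lambda\sup\{s\le n:g_{ns}\ge\mu(\lambda')\}}{\log n}\le\frac1{I(\lambda,\lambda')}\quad\text{if }\mu(\lambda')>\mu(\lambda),\tag{2.2}$$
where $\sup\emptyset=0$. These are the upper confidence bounds postulated in [4, (4.4)–(4.6)].

By [2] (see [4, Theorem 3.1]), every uniformly good rule satisfies
$$\liminf_{n\to\infty}\frac{R'_n(\theta)}{\log n}\ge H(\theta):=\sum_{j\text{ inferior}}\frac{\mu^*-\mu_j}{I(\theta_j,\theta^*)}.\tag{2.3}$$
A rule is *asymptotically efficient* if $R_n(\theta)=H(\theta)\log n+o(\log n)$ for every $\theta$.

**Covering walks.** Let $\mathcal O$ be a nonempty family of $m$-sets. A *covering walk* for $\mathcal O$ is a sequence $B_0,\dots,B_q$ of $m$-sets with $B_0,B_q\in\mathcal O$ in which every arm occurs. Its length is $\sum_i d(B_{i-1},B_i)$. Let $\kappa(\theta)>0$ be the least length of a covering walk for $\mathcal O(\theta)$. For $d=d_0$,
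$$\kappa(\theta)=\begin{cases}p-m+1&\text{if A4 holds,}\\ p-m&\text{otherwise.}\end{cases}\tag{2.4}$$
Indeed, each arm outside $B_0$ must enter, and under A4 some arm of $B_0$ must re-enter. For equality, keep $m-1$ best arms fixed and pass the remaining play through all the others, starting and ending at an arm of mean $\mu^*$.

**Time scales.** Put $\ell(t)=t$ on $[0,1]$ and $\ell(t)=1+\ell(\log t)$ for $t\ge1$. Then $\ell(n)=\log^*n+O(1)$, where $\log^*n$ is the number of logarithms needed to reduce $n$ to at most 1. For $t\geq 1$ we have $\ell'(t)=1/(t\,\Pi(t))$, where $\Pi(t)$ is the product of those iterates $\log t,\log\log t,\dots$ that exceed 1.

Our results on large costs use two conditions.

**C1** For some $\beta<1$, $c(t)/t^\beta$ is eventually nonincreasing.

**C2** There is a continuous, strictly increasing, unbounded function $V$ on $[1,\infty)$ with
$$V(t^2)-V(t)\to0,\qquad V(e^{c(t)})-V(t)\to1 .$$

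The second limit is an asymptotic form of Abel's functional equation. Note that C2 implies $c(t)>\log t$ for large $t$, and $V(t^a)-V(t)\to0$ for each $a>0$. Put
$$F(n)=\int_1^nc(t)\,dV(t).$$
The following examples, with $c$ and $V$ specified for large $t$, are verified in appendix R2.

| $c(t)$ | $V(t)$ | $F(n)\sim$ |
|---|---|---|
| $(\log t)^a$, $a>1$ | $\log\log\log t/\log a$ | $(\log n)^a/(a\log a\cdot\log\log n)$ |
| $t^\beta$, $0<\beta<1$ | $\ell(t)$ | $n^\beta/(\beta\,\Pi(n))$ |

Under C1 and C2, $F(n)=O(n^\beta\log\log n)$. Hence any rule with $R_n(\theta)=O(F(n))$ for all $\theta$ is weakly good.

Below, $K$ denotes a constant that may change from line to line. It may depend on the model, on $\theta$ and on the rule.

## 3. LOWER BOUNDS FOR THE TOTAL REGRET

We first show that a weakly good rule cannot neglect any arm for long, whether or not that arm is inferior.

**LEMMA 3.1** *Let $\phi$ be weakly good and fix $\theta$. For all $j$, $n\ge2$ and $s\ge0$,*
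$$P_\theta\{T_n(j)\le s\}\le K(s+1)/\log n .$$

*Proof* We may assume that $s$ is an integer with $s\le n/2$. By A3, choose $\lambda$ with $\mu(\lambda)>\max_i\mu_i$, and let $\theta'$ be $\theta$ with $\theta_j$ replaced by $\lambda$. Arm $j$ lies in every optimal set for $\theta'$, so $E_{\theta'}(n-T_n(j))\le Kn^\alpha$ for some $\alpha<1$. Therefore $P_{\theta'}\{T_n(j)\le s\}\le Kn^{\alpha-1}$.

Let $\Lambda$ be the log-likelihood ratio of $\theta_j$ to $\lambda$ for $X_{j1},\dots,X_{js}$. In Case A, $E_\theta\Lambda=sI(\theta_j,\lambda)$ and $E_\theta\Lambda^-\le E_\theta e^{-\Lambda}\le1$. In Case B, $\Lambda\le Ks$. In both cases $E_\theta\Lambda^+\le K(s+1)$.

The event $\{T_n(j)\le s\}$ is determined by these $s$ rewards, the other arms and the randomization. With $\eta=(1-\alpha)/2$ we get
$$P_\theta\{T_n(j)\le s\}\le n^\eta P_{\theta'}\{T_n(j)\le s\}+P_\theta\{\Lambda>\eta\log n\}\le Kn^{-\eta}+\frac{K(s+1)}{\eta\log n}.\qquad\square$$

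**LEMMA 3.2** *Let $\phi$ be weakly good and fix $\theta$. Let $J$ be the set of arms that are absent from at least one optimal set. There are $\alpha<1$ and deterministic stages $z(x)\in(x,2x]$ such that, for all integers $x\ge2$, $y\ge2x$ and all $s\ge0$,*
$$E_\theta[D_{z(y)}-D_{z(x)}]\ge\kappa(\theta)\Big[1-Kx^{\alpha-1}-\frac{K(s+1)}{\log y}-\sum_{j\in J}P_\theta\{T_{2x}(j)>s\}\Big].\tag{3.1}$$

*Proof* We have
$$\sum_{x<t\le2x}P_\theta\{\phi_t\notin\mathcal O(\theta)\}\le R'_{2x}(\theta)/\Delta_0\le Kx^\alpha.$$
Choose $z(x)$ so that its term is at most $Kx^{\alpha-1}$.

Suppose that $\phi_{z(x)}$ and $\phi_{z(y)}$ are optimal and that $T_{2x}(j)\le s<T_y(j)$ for all $j\in J$. Then every arm of $J$ is played between $z(x)$ and $z(y)$, and every other arm is played at $z(x)$. The sets played from $z(x)$ to $z(y)$ thus form a covering walk. By Lemma 3.1, this event has probability at least the bracket in (3.1). $\square$

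Under A4, $J$ is the set of inferior arms. We shall also use summation by parts. Since $1/c$ is nonincreasing, a bound $SW_n(\theta)\le Q(n)$ for all $n\ge1$ implies
$$E_\theta D_n=\sum_{t=2}^n\frac{SW_t(\theta)-SW_{t-1}(\theta)}{c(t)}\le\frac{Q(1)}{c(1)}+\sum_{t=2}^n\frac{Q(t)-Q(t-1)}{c(t)}.\tag{3.2}$$

**THEOREM 3.1** *For every weakly good rule and every $\theta$,*
$$E_\theta D_n\ge\kappa(\theta)\,\ell(n)-K .$$

*Proof* Let $x_1$ be a large integer and $x_{k+1}=\lceil\exp(x_k^2)\rceil$. Apply (3.1) with $x=x_k$, $y=x_{k+1}$ and $s=2x_k$. The sum over $J$ vanishes, and the other two error terms are summable in $k$. Hence $E_\theta D_{2x_k}\ge\kappa(\theta)k-K$. By appendix R1, $\ell(n)\le k+K$ for $2x_k\le n<2x_{k+1}$. $\square$

**THEOREM 3.2** *Assume C1 and C2, and let $\phi$ be weakly good. If $\theta$ satisfies A4, or if $V=\ell$, then*
$$\limsup_{n\to\infty}R_n(\theta)/F(n)\ge\kappa(\theta).$$

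*Proof* Suppose that the upper limit is less than a finite number $\rho$. Then $R_n(\theta)\le\rho F(n)+K$ for all $n$. Since $F(t)-F(t-1)\le c(t)(V(t)-V(t-1))$, (3.2) gives
$$E_\theta D_n\le\rho V(n)+K.\tag{3.3}$$
If $V=\ell$, Theorem 3.1 yields $\rho\ge\kappa(\theta)$, as required.

Now assume A4. Fix $\varepsilon>0$, and for large $k$ put $x_k=\lceil V^{-1}((1+\varepsilon)k)\rceil$. By C2, both $V(x_k)$ and $V(2x_k)$ equal $(1+\varepsilon)k+o(1)$, and
$$V(x_{k+1})-V(e^{c(x_k)})\to\varepsilon .$$
Because $V(t^a)-V(t)\to0$ for every fixed $a$, it follows that
$$q_k:=\log x_{k+1}/c(x_k)\to\infty .$$
In particular, for large $k$ we have $x_{k+1}\ge2x_k$ and $c(x_{k+1})\ge\log x_{k+1}=q_kc(x_k)$. Thus the $c(x_k)$ grow at least geometrically. Using C1 as well,
$$F(2x_k)\le K+K\sum_{i\le k}c(x_i)+Kc(2x_k)\le Kc(x_k).$$
Consequently $E_\theta T_{2x_k}(j)\le R_{2x_k}(\theta)/\Delta_0\le Kc(x_k)$ for every inferior arm $j$.

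Apply (3.1) with $x=x_k$, $y=x_{k+1}$ and $s=\sqrt{q_k}\,c(x_k)$. By Markov's inequality the bracket is $1-O(x_k^{\alpha-1})-O(q_k^{-1/2})$. Summing over $k$,
$$E_\theta D_{2x_k}\ge(\kappa(\theta)-o(1))k .$$
Comparison with (3.3) gives $\rho(1+\varepsilon)\ge\kappa(\theta)$. Let $\varepsilon\to0$. $\square$

**THEOREM 3.3**

*i) If some rule has $R_n(\theta)=O(\log n)$ for every $\theta$, then $c(n)=O(\log n)$. If some rule is asymptotically efficient, then $c(n)=o(\log n)$.*

*ii) If some rule has $R_n(\theta)=o(n)$ for every $\theta$, then $\sum_n1/c(n)=\infty$.*

*Proof* i) Fix $\theta$ satisfying A4. Each inferior arm has $E_\theta T_{2x}(j)\le K\log x$. In (3.1) take $s=M\log x$ and $y=x^{M^2}$. If the integer $M$ is large enough, the bracket is at least $1/2$ for all large $x$. The switches counted there occur after stage $x$, so
$$\kappa(\theta)c(x)/2\le SW_{2x^{M^2}}(\theta).$$
The right side is $O(\log x)$. For an efficient rule it is $o(\log x)$, by (2.3).

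ii) Suppose that the series converges, and fix $\theta$. By (3.2) with $Q(n)=Kn$, the rule switches finitely often $P_\theta$-almost surely. Hence for some $j$ and $s$ the event $\{T_n(j)\le s\text{ for all }n\}$ has positive probability. This event involves only $s$ rewards of arm $j$. By absolute continuity it also has positive probability under the configuration $\theta'$ of Lemma 3.1. Then $R'_n(\theta')$ grows linearly, a contradiction. $\square$

## 4. CONSTRUCTION OF ASYMPTOTICALLY OPTIMAL RULES

Section 4.1 describes a tour scheme for large costs and a block scheme for costs of at most logarithmic order. Both use "$(r,b)$-estimates" $\hat\mu_j$, computed from the first $rb$ rewards of an arm, and an estimate $\hat{\mathcal O}$ of $\mathcal O(\theta)$. These are constructed in Section 4.2. Section 4.3 bounds the regret.

### 4.1 Allocation Schemes

For each nonempty family $\mathcal O$ fix a shortest covering walk $W(\mathcal O)$. If some shortest walk uses only members of $\mathcal O$, choose such a walk. Let $w$ be the largest number of terms in any $W(\mathcal O)$. Between experiments a rule plays a *resting set*.

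To *settle on* $\mathcal O$ is to adopt $\mathcal O$ as the current family and to choose a resting set. This is the set last played if that set is an end of $W(\mathcal O)$, and otherwise the first set of $W(\mathcal O)$.

A *tour of depth $L$* runs through the walk of the current family, from the resting set to the other end, and plays each set for $L$ stages. It gives every arm at least $L$ observations.

**The tour scheme $\psi$.** A switch at a predictable stage $n$ contributes order $c(n)$ to $R_n$, which exceeds both (1.1) and (1.2). We therefore make the times of the tours random.

*Step 1* Independently of the rewards, draw a *timetable* of positive integers $(\tau_k,r_k,b_k)$, $k\geq 1$, with $\tau_k+wr_kb_k<\tau_{k+1}$.

*Step 2* Start with an arbitrary family, resting at an end of its walk. After stage $\tau_k$ make a tour of depth $L_k=r_kb_k$. Compute $\hat{\mathcal O}$ from the $(r_k,b_k)$-estimates, settle on it, and rest through stage $\tau_{k+1}$.

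All switches of $\psi$ occur at stages of the form $\tau_k+iL_k+1$, $1\le i\le w$.

**The block scheme $\phi^*$.** This rule is not randomized. It requires A5 and $c(t)=O(\log t)$.

*Step 1* Block $k$ consists of the stages in $(N_k,N_{k+1}]$. Put
$$r_k=b_k=\lceil\log N_{k+1}\rceil,\qquad M_k=r_kb_k,\qquad\delta_k=b_k^{-1/4},\qquad n_k=k^2N_{k+1}.$$
Appendix R4 provides integers $N_k$, with $N_1$ as large as we wish, such that
$$(w+2)N_k\le N_{k+1}\le N_k^2,\qquad pM_{k+1}\le N_k,\qquad\sum_{N_k<n}c(N_{k+1})=O(\log n).\tag{4.1}$$
If $c(t)=o(\log t)$, they also satisfy
$$\log N_{k+1}\sim\log N_k,\qquad\sum_{N_k<n}c(N_{k+1})=o(\log n).\tag{4.2}$$

*Step 2* Rest on an arbitrary set for the first $N_1$ stages. In block $k$, call an arm *saturated* once it has at least $M_k$ observations, and use $(r_k,b_k)$-estimates. There are two kinds of block, and block 1 is of the first kind.

a) *Test block.* The initial leaders are the arms of the previous resting set. Take each of the other $p-m$ arms $j$ in turn, and let $i$ be a leader with the smallest estimate. Play the leaders with $j$ in place of $i$ until $j$ is saturated or *rejected*. An unsaturated arm $j$ with $s\ge1$ observations is rejected if its bound satisfies $g_{n_ks}<\hat\mu_i-\delta_k$. Both conditions are checked before every play. If $j$ is saturated and $\hat\mu_j>\hat\mu_i$, it replaces $i$ as a leader.

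b) *Tour block.* If some arm is unsaturated, make a tour of depth $N_k$. Otherwise make no experiment.

If all arms are now saturated, compute $\hat{\mathcal O}$ and settle on it. If not, take the leaders as the resting set. Rest for the remainder of the block. The next block is a tour block if $\hat{\mathcal O}$ was computed and every arm belongs to one of its members. Otherwise it is a test block.

By (4.1), the experiments of block $k$ take at most $wN_k$ stages, and the rest takes at least $N_k$. Hence all leaders are saturated, and the rule is well defined. Each block contains at most $p+w$ changes of set, whatever the observations.

### 4.2 Construction of Point Estimates

Divide the first $rb$ rewards of arm $j$ into $r$ consecutive groups of size $b$. Let $\hat\mu_j$ be the lower median of the group averages. With $\delta=b^{-1/4}$, put
$$\hat{\mathcal O}=\Big\{B:\sum_{j\in B}\hat\mu_j\ge\max_{B'}\sum_{j\in B'}\hat\mu_j-2m\delta\Big\}.$$
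Let $\mathcal E(r,b)$ be the event that $|\hat\mu_j-\mu_j|\le\delta$ for all $j$. It is defined on the full reward sequences, whether or not they have been observed.

**LEMMA 4.1** *For each $\theta$ there is a $b_0$ such that, for all $b\ge b_0$ and $r\ge1$,*
$$P_\theta(\mathcal E(r,b)^c)\le pe^{-3r}.$$
*Moreover, on $\mathcal E(r,b)$ we have $\hat{\mathcal O}=\mathcal O(\theta)$, and $\hat\mu_i\le\hat\mu_j$ implies $\mu_i\le\mu_j$.*

*Proof* Given the earlier groups, a group average has mean square error at most $K/b$. In Case B this follows from geometric ergodicity, uniformly in the starting state. The average therefore errs by more than $\delta$ with conditional probability at most $Kb^{-1/2}$.

The median errs by more than $\delta$ only if at least $r/2$ groups do. For large $b$ this has probability at most $2^r(Kb^{-1/2})^{r/2}\le e^{-3r}$. The remaining assertions hold as soon as $4m\delta<\Delta_0$. $\square$

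### 4.3 Upper Bounds on the Total Regret

**THEOREM 4.1**

*i) Under C1 and C2 there is a random timetable for which $\psi$ satisfies, for every $\theta$,*
$$\limsup_{n\to\infty}R_n(\theta)/F(n)\le\kappa(\theta).$$

*ii) If $\sum_n1/c(n)=\infty$, there is a random timetable for which $\psi$ satisfies $R_n(\theta)=o(n)$ for every $\theta$.*

*Proof of (i)* Appendix R3 constructs an integer-valued function $b(t)\to\infty$ and random times $t_k$. Each $t_k$ has a deterministic upper bound, $t_1$ exceeds any prescribed constant, and
$$t_{k+1}\ge t_k^2,\qquad\log t_{k+1}\le\frac{c(t_k)}{b(t_k)^2},\qquad E\sum_{t_k\le n}c(t_k)\sim F(n).\tag{4.3}$$
Take $\tau_k=\lceil t_k\rceil$, $r_k=\lceil\log t_{k+1}\rceil$ and $b_k=b(t_k)$. Then
$$L_k\le2c(t_k)/b_k=O(t_k^\beta),$$
so this is a valid timetable when $t_1$ is large.

Condition on the timetable and write $\mathcal E_k=\mathcal E(r_k,b_k)$. The estimates below are uniform over timetables as $k\to\infty$. The regret incurred in $(\tau_k,\tau_{k+1}]$ has three parts.

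*Term 1: sampling during the tour.* This is at most $KL_k=o(c(t_k))$.

*Term 2: sampling during the rest.* This vanishes on $\mathcal E_k$. By Lemma 4.1 its expectation is at most $Kt_{k+1}\cdot t_{k+1}^{-3}=o(1)$.

*Term 3: switching.* On $\mathcal E_{k-1}\cap\mathcal E_k$ the tour follows $W(\mathcal O(\theta))$ and settling causes no further change, so the distance travelled is $\kappa(\theta)$. The complement has probability $o(1)$, and on it the distance is at most $K$. All these switches occur by stage $(1+o(1))t_k$. By C1 their expected cost is at most $(\kappa(\theta)+o(1))c(t_k)$.

Any fixed number of initial periods contributes a bounded amount, and period $k$ contributes to $R_n$ only if $t_k\le n$. Hence for every $\varepsilon>0$,
$$R_n(\theta)\le K_\varepsilon+(\kappa(\theta)+\varepsilon)\,E\sum_{t_k\le n}c(t_k).$$
Now use (4.3).

*Proof of (ii)* Take $r_k=b_k=k$. Since the series diverges, there are finite intervals $J_k$ of positive integers such that
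$$\min J_{k+1}>\max J_k+wk^2+1,\qquad Z_k:=\sum_{t\in J_k}\frac1{c(t+wk^2+1)}\ge k^3 .$$
Draw $\tau_k\in J_k$ with $P\{\tau_k=t\}=1/(Z_k\,c(t+wk^2+1))$.

Consider a stage $u$ with $\min J_k<u\le\min J_{k+1}$. A switch at $u$ requires $\tau_k=u-1-ik^2$ for some $1\le i\le w$. Each of these events has probability at most $1/(k^3c(u))$. The expected switching cost at $u$ is therefore at most $K/k^3$.

The probability that a tour is in progress at $u$ is at most $wk^2/(k^3c(1))$. If none is, the rule plays the set chosen after tour $k-1$ or tour $k$. For large $k$ this set is optimal on $\mathcal E(k-1,k-1)\cap\mathcal E(k,k)$. Thus the expected regret at stage $u$ tends to zero as $u\to\infty$. $\square$

**THEOREM 4.2** *Assume A5 and $c(t)=O(\log t)$. The rule $\phi^*$ has the following properties, none of which requires A4.*

*i) $R_n(\theta)=O(\log n)$ for every $\theta$.*

*ii) If $c(t)=o(\log t)$, then $\phi^*$ is asymptotically efficient.*

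*iii) If $c\equiv C$, $d=d_0$ and $\theta$ has no inferior arm, then*
$$R_n(\theta)=C(p-m)\log^*n+O(1).$$

*Proof* Let $G_k$ be the event that $\mathcal E(r_k,b_k)$ occurs and that the bounds of every arm $j$ satisfy $g_{n_ks}\ge\mu_j$ for all $s\le n_k$. We disregard finitely many initial blocks, whose total regret is bounded. By Lemma 4.1 and (2.1),
$$P_\theta(G_k^c)\le K/(k^2N_{k+1}).\tag{4.4}$$
Call block $k$ *regular* if $G_{k-1}\cap G_k$ occurs.

*Claim 1* On $G_k$ the resting set of block $k$ is optimal. If $\theta$ has an inferior arm, block $k+1$ is a test block. Otherwise it is a tour block with current family $\mathcal O(\theta)$.

*Claim 2* The blocks that are not regular have finite expected total regret.

*Claim 3* The expected sampling regret of the regular test blocks up to block $l$ is at most $(H(\theta)+o(1))\log N_{l+1}$.

*Proof of Claim 1* Consider a test block. By Lemma 4.1, the leader $i$ has the smallest true mean among the leaders, so $\mu_i\le\mu^*$. There are three outcomes for $j$:

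- If $j$ is rejected, then $\mu_j\le g_{n_ks}<\hat\mu_i-\delta_k\le\mu_i$. In particular, $j$ is inferior.
- If $j$ is saturated and does not replace $i$, then $\mu_j\le\mu_i$.
- If $j$ replaces $i$, then $\mu_j\ge\mu_i$.

The smallest mean of a leader never decreases, and no dismissed arm has a larger mean. Hence the final leaders form an optimal set.

In either kind of block, $\hat{\mathcal O}=\mathcal O(\theta)$ if it is computed, and settling then gives an optimal set. If there is no inferior arm, no arm is rejected, so $\hat{\mathcal O}$ is computed. Finally, the optimal sets cover all arms exactly when no arm is inferior.

*Proof of Claim 2* The switching cost of block $k$ is at most $Kc(N_{k+1})\le K\log N_k$. On $G_k^c$ the total regret of the block is at most $KN_{k+1}$. On $G_k\setminus G_{k-1}$ it is at most $KN_k$, because the resting set is optimal. By (4.4),
$$\sum_k\big[N_{k+1}P_\theta(G_k^c)+N_kP_\theta(G_{k-1}^c)\big]<\infty .$$

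*Proof of Claim 3* In a regular test block the leaders are optimal throughout, so $\mu_i=\mu^*$. Sampling regret arises only from plays of inferior arms $j$, each of which costs $\mu^*-\mu_j$.

Fix such a $j$ and, by A3, a parameter $\lambda$ with $\mu_j<\mu(\lambda)<\mu^*$. For large $k$, arm $j$ is played with $s\ge1$ earlier observations only if
$$g_{n_ks}\ge\hat\mu_i-\delta_k\ge\mu^*-2\delta_k\ge\mu(\lambda).$$
Each value of $s$ occurs at most once, and $g_{n_ks}\le g_{n_ls}$ for $k\le l$. The number of these plays is thus at most
$$K_\lambda+\sup\{s\le n_l:g_{n_ls}\ge\mu(\lambda)\}.$$
Apply (2.2) and note that $\log n_l\sim\log N_{l+1}$. Then let $\mu(\lambda)\uparrow\mu^*$, using A2.

*Proof of (i) and (ii)* Let $N_l<n\le N_{l+1}$. The switching regret is at most $K\sum_{N_k<n}c(N_{k+1})$, which is bounded by (4.1) or (4.2). If $\theta$ has an inferior arm, all regular blocks are test blocks. The assertions then follow from Claims 2 and 3, (4.1), (4.2) and (2.3).

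If $\theta$ has no inferior arm, every regular block is a tour block with family $\mathcal O(\theta)$, and its resting set is optimal. We need its tour to use only optimal sets. For $d=d_0$ this holds by the choice of $W$, since the walk described after (2.4) is shortest and lies in $\mathcal O(\theta)$.

For general $d$ a shortest walk may leave the family, so **the definition of $\phi^*$ needs one further convention**. Whenever the members of $\mathcal O$ cover all arms, $\phi^*$ takes $W(\mathcal O)$ to be shortest among the covering walks that lie in $\mathcal O$, and $w$ is defined accordingly. Claims 1–3 do not use minimality of the walks and are unaffected. Regular blocks then have no sampling regret, and Claim 2 gives $R'_n(\theta)=O(1)$. Since $H(\theta)=0$, both assertions follow.

*Proof of (iii)* Here $W(\mathcal O(\theta))$ has length $p-m$. A regular block costs $C(p-m)$ if it contains a tour, and nothing otherwise.

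Suppose that tours occur in blocks $k<k'$. After the first of them, every arm has at least $N_k$ observations. Hence
$$N_k<M_{k'}\le(2\log N_{k'}+1)^2\le(\log N_{k'})^4,$$
so $N_{k'}\ge\exp(N_k^{1/4})$. By appendix R1, at most $\ell(n)+K$ tours begin before stage $n$. With Claim 2 this gives $R_n(\theta)\le C(p-m)\ell(n)+K$. Theorem 3.1 and (2.4) give the reverse inequality. $\square$

Theorems 3.2 and 4.1(i), with the examples of Section 2, establish (1.1) and (1.2). Theorems 3.3, 4.1(ii) and 4.2 give the following criteria, the first two under A5. In each row a single rule must have the stated property at every $\theta$.

| Property | Attainable if and only if |
|---|---|
| Asymptotic efficiency | $c(n)=o(\log n)$ |
| $R_n(\theta)=O(\log n)$ | $c(n)=O(\log n)$ |
| $R_n(\theta)=o(n)$ | $\sum_n1/c(n)=\infty$ |

## 5. CONCLUSIONS

Under A1–A3 and A5, the boundedness condition of [4] can be replaced, for nondecreasing costs, by $c(t)=o(\log t)$ and by nothing weaker. Uniqueness of the $m$ best arms is not needed for efficiency. In the fixed-cost model of [4], when no arm is inferior, the regret of every uniformly good rule is still unbounded. Its least possible growth is $C(p-m)\log^*n+O(1)$, and an efficient rule attains it.

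For costs satisfying C1 and C2, and configurations satisfying A4, the optimal regret is $\kappa(\theta)\int_1^nc\,dV$ in the sense of upper limits. It depends on the reward distributions only through the identity of the best arms. For $c(t)=t^\beta$, $0<\beta<1$, the same holds without A4. The rule that attains it uses a random timetable.

We have not determined the optimal constant when $c(t)$ is of order $\log t$, or the optimal regret at ties for polylogarithmic costs. For costs that violate C1 and have $\sum1/c(n)=\infty$, we have shown that sublinear regret is possible but have not found its rate.

## APPENDIX

**R1:** We have $\ell'(u)\le1/u$ for $u\ge1$. Hence for $a\ge1$ and $t\ge16$,
$$0\le\ell(t^a)-\ell(t)=\ell(\log\log t+\log a)-\ell(\log\log t)\le\frac{\log a}{\log\log t}.$$
It follows that, for every fixed $a>0$,
$$\ell(\exp(t^a))=\ell(t)+1+O(1/\log\log t).$$

Let $x_1$ exceed a sufficiently large absolute constant, and suppose that $x_{k+1}\ge\exp(x_k^{1/4})$. Then $x_{k+1}\ge2x_k$ and $\log\log x_{k+2}\ge x_k^{1/4}/4$. Thus $\sum_k1/\log\log x_k$ is bounded by an absolute constant, and $\ell(x_k)\ge k-K$ with $K$ absolute. If also $x_{k+1}\le\exp(x_k^3)$, then $\ell(2x_k)\le\ell(x_1)+k+K$.

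**R2:** Condition C1 is clear in both examples, and so is $V(t^2)-V(t)\to0$ (by R1 in the second).

For $c(t)=(\log t)^a$ we have $V(e^{c(t)})=V(t)+1$ for large $t$. The substitution $u=\log t$ gives
$$F(n)\sim\frac1{\log a}\int_e^{\log n}\frac{u^{a-1}}{\log u}\,du\sim\frac{(\log n)^a}{a\log a\cdot\log\log n}.$$

For $c(t)=t^\beta$, the second limit in C2 follows from R1. Almost everywhere, $0\le t\,\Pi'(t)/\Pi(t)\le\ell(t)/\log t$, and this tends to zero. Hence $\Pi$ is slowly varying and
$$F(n)\sim\int_1^n\frac{t^{\beta-1}}{\Pi(t)}\,dt\sim\frac{n^\beta}{\beta\,\Pi(n)}.$$

**R3:** By C2, $V(\exp(c(t)/i^2))-V(t)\to1$ for each fixed positive integer $i$. We may therefore choose a nondecreasing integer-valued $b(t)\to\infty$, with $b\geq1$, such that
$$h(t):=V\big(\exp(c(t)/b(t)^2)\big)-V(t)\to1 .$$
Put
$$\eta(y)=\inf\{\min(1,h(t)):V(t)\ge y-1\}.$$
This function is nondecreasing and tends to 1. Choose $y_0$ large, with $\eta(y_0)\ge1/2$. Let $U$ be uniform on $(0,1)$, and define $y_k$ and $t_k$ by
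$$\int_{y_0}^{y_k}\frac{dy}{\eta(y)}=k-1+U,\qquad V(t_k)=y_k .$$
Then $y_0\le y_k\le y_0+k$, and
$$1/2\le y_{k+1}-y_k\le\eta(y_{k+1})\le1 .$$

For large $y_0$, the left inequality and $V(t^2)-V(t)\to0$ give $t_{k+1}\ge t_k^2$.

Since $V(t_k)\ge y_{k+1}-1$, we have $\eta(y_{k+1})\le h(t_k)$. Hence $V(t_{k+1})\le V(\exp(c(t_k)/b(t_k)^2))$, which is the second part of (4.3).

Finally, the mean measure of the points $k-1+U$ is Lebesgue measure on $(0,\infty)$. Since $F(n)\to\infty$,
$$E\sum_{t_k\le n}c(t_k)=\int_{V^{-1}(y_0)}^n\frac{c(t)}{\eta(V(t))}\,dV(t)\sim F(n).$$

**R4:** For integers $f\ge f_0$ put
$$e_f=\sup\{c(t)/\log t:t\ge\exp(2^f)\},\qquad k_f=\lceil\min(f,e_f^{-1/2})\rceil .$$
Divide each interval $[2^f,2^{f+1}]$ into $k_f$ equal parts. Let $u_1<u_2<\cdots$ be the endpoints of all these parts, and put $N_k=\lceil e^{u_k}\rceil$.

We have $u_{k+1}\le2u_k$, and the spacing in the $f$-th interval is at least $2^f/f$. This gives the first two parts of (4.1) when $f_0$ is large. Also,
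$$\sum_{N_k<n}c(N_{k+1})\le K\sum_{2^f\le\log n}k_fe_f2^f\le K\sum_{2^f\le\log n}\big(e_f+\sqrt{e_f}\big)2^f .$$
This is $O(\log n)$ because $e_f$ is bounded. If $c(t)=o(\log t)$, then $e_f\to0$ and $k_f\to\infty$, which gives (4.2).
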